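# CONVERGENCE RATES FOR PSEUDO-MONOTONE VARIATIONAL INEQUALITIES AND THEIR BILEVEL VERSIONS UNDER A ONE-SIDED HÖLDER CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities in a real Hilbert space whose mapping $A$ is pseudo-monotone on the whole space, is bounded on bounded sets, and satisfies the one-sided bound $\langle Ax-Ay,x-y\rangle\le L\|x-y\|^{1+\nu}$. Such a mapping can be discontinuous. We prove that its direction $A/\|A\|$ is nevertheless continuous off the zeros of $A$, with a dimension-free estimate. This leads to a self-adaptive projection algorithm which, when a solution exists, reaches residual $\varepsilon$ after $O(\varepsilon^{-2/\nu})$ evaluations if $0<\nu<1$, and after $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ evaluations if $\nu=1$. Apart from the logarithm, these are the bounds known for Hölder and Lipschitz continuous mappings. For bilevel problems with a strongly monotone Lipschitz upper level, we obtain strong convergence under a weak closedness condition, and a rate under an error bound.

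**Key Words and Phrases:** Pseudo-monotone mapping, one-sided Lipschitz condition, bilevel variational inequality problem, evaluation complexity, strong convergence, Hilbert space.

**2020 Mathematics Subject Classification:** 49J40, 47H05, 47J25, 65K15, 90C33.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A,F:H\to H$. We consider the variational inequality problem

$$\text{find } p\in C \text{ such that } \langle Ap,x-p\rangle\ge0,\quad\forall x\in C, \tag{VIP}$$

whose solution set is denoted by $S$, and the bilevel problem

$$\text{find } x^*\in S \text{ such that } \langle Fx^*,p-x^*\rangle\ge0,\quad\forall p\in S. \tag{BVIP}$$

The classical tool for the (VIP) is the extragradient method of Korpelevich [7]. Dang and Lan [3] proved that it finds an $\varepsilon$-approximate solution in $O(\varepsilon^{-2/\nu})$ steps when
$$\|Ax-Ay\|\le L\|x-y\|^\nu,\qquad 0<\nu\le1.$$
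In place of monotonicity they need only the Minty-type condition

$$\langle Ax,x-p\rangle\ge0,\quad\forall x\in C,\ p\in S, \tag{1.1}$$

which every pseudo-monotone mapping satisfies. Recent work treats $(L_0,L_1)$-Lipschitz mappings [4], growth conditions anchored at the solution [2], and bounds that are polynomial in the dimension and in $\log(1/\varepsilon)$ [1].

Another family of methods, going back at least to Solodov and Tseng [11], selects the step size without testing $\|Ax-Ay\|$. From a point $w$, one reduces $\lambda$ until $y=P_C(w-\lambda Aw)$ satisfies

$$\lambda\langle Aw-Ay,w-y\rangle\le\mu\|w-y\|^2, \tag{1.2}$$

where $\mu\in(0,1)$, and then one computes

$$z=P_Q(w),\qquad Q=\{x\in H:\langle w-y-\lambda(Aw-Ay),x-y\rangle\le0\}. \tag{1.3}$$

Thong, Shehu and Iyiola [12] applied this step to uniformly continuous pseudo-monotone mappings. Luo, Fan and Li [8] built on it a strongly convergent inertial algorithm for the (BVIP). Their basic estimate [8, (3.10)] has the form

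$$\|z-p\|^2\le\|w-p\|^2-c\|w-y\|^4,\quad\forall p\in S. \tag{1.4}$$

Rule (1.2) accepts every $\lambda\le\mu/L$ as soon as the one-sided condition

$$\langle Ax-Ay,x-y\rangle\le L\|x-y\|^{1+\nu},\quad\forall x,y\in H, \tag{1.5}$$

holds with $\nu=1$. Iterating (1.2)–(1.3) and summing (1.4) then gives $\|w-y\|\le\varepsilon$ within $O(\varepsilon^{-4})$ steps, the square of the bound for Lipschitz mappings. We know of no better dimension-free bound for pseudo-monotone mappings of this class. However, (1.4) uses only (1.1), whereas [8] assumes pseudo-monotonicity on all of $H$. This suggests the following question.

**If $A$ is pseudo-monotone on $H$, is the one-sided condition (1.5) enough for the rates known under Hölder or Lipschitz continuity?**

For monotone mappings one expects so. In that case (1.5) with $\nu=1$ bounds the symmetrized derivative from both sides, and such vector fields on $\mathbb R^n$ classically have modulus of continuity $t\log(1/t)$; see Reimann [10]. For pseudo-monotone mappings there is no bound from below, and $A$ may have jumps. We show that the answer is still affirmative, up to a logarithmic factor when $\nu=1$.

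For $A$ pseudo-monotone on $H$, bounded on bounded sets and satisfying (1.5), our contributions are the following.

(1) We prove a dimension-free regularity estimate for $A/\|A\|$ (Theorem 3.5). Neither of its two terms can be dropped, and it fails if pseudo-monotonicity is weakened to (1.1).

(2) When $S\ne\emptyset$, we find $y\in C$ with $\operatorname{dist}(0,Ay+N_C(y))\le\varepsilon$ using $O(\varepsilon^{-2/\nu})$ evaluations and projections if $\nu<1$, and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ if $\nu=1$. The algorithm needs neither $L$ nor $\nu$. For $\nu=1$, a linear error bound reduces the count to $O(\log^3(1/\varepsilon))$.

(3) For strongly monotone Lipschitz $F$, we insert this algorithm into the inertial scheme of [8]. We prove strong convergence under a weak closedness condition, and an evaluation bound under a Hölder error bound.

Section 2 collects standard facts. Section 3 contains the algorithms and their analysis, Section 4 gives examples, and Section 5 concludes.

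## 2. Preliminaries

We write $B(x,r)$ for a closed ball, $\rightharpoonup$ for weak convergence, $P_C$ for the metric projection, and
$$N_C(y)=\{n\in H:\langle n,x-y\rangle\le0,\ \forall x\in C\}$$
for the normal cone at $y\in C$. The mapping $P_C$ is nonexpansive, and $y=P_Cw$ if and only if $y\in C$ and $w-y\in N_C(y)$. Moreover,

$$\|P_Cw-p\|^2\le\|w-p\|^2-\|w-P_Cw\|^2,\quad\forall p\in C. \tag{2.1}$$

**Definition 2.1.** (1) $A$ is *pseudo-monotone* if, for all $x,y\in H$,
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0.$$

(2) The *direction* of $A$ is $u(x)=Ax/\|Ax\|$. If $Ax=0$, then $u(x)$ denotes an arbitrary unit vector.

(3) The *residual* of $y\in C$ is $\operatorname{res}(y)=\operatorname{dist}(0,Ay+N_C(y))$.

(4) The (VIP) has an *error bound of order* $q\in(0,1]$ if for each bounded $D\subset C$ there is a constant $c_D$ such that $\operatorname{dist}(y,S)\le c_D\operatorname{res}(y)^q$ for all $y\in D$.

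The residual controls the other usual measures of accuracy. Indeed, for $x,y\in C$ and $\lambda>0$,

$$\langle Ay,x-y\rangle\ge-\operatorname{res}(y)\|x-y\|,\qquad \|y-P_C(y-\lambda Ay)\|\le\lambda\operatorname{res}(y). \tag{2.2}$$

**Lemma 2.2.** [14] *Let $F$ be $\eta$-strongly monotone and $K$-Lipschitz continuous. Let $0<\tau<2\eta/K^2$ and $\kappa=1-\sqrt{1-\tau(2\eta-\tau K^2)}\in(0,1]$. Then $I-\alpha\tau F$ is $(1-\kappa\alpha)$-Lipschitz continuous for every $\alpha\in(0,1]$.*

**Lemma 2.3.** [13] *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

## 3. Main results

We work with a general one-sided modulus. The following condition is assumed throughout this section.

**Condition 3.1.**

(1) $A$ is pseudo-monotone on $H$ and bounded on bounded sets.

(2) There is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\lim_{t\downarrow0}\omega(t)=0$ such that
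$$\langle Ax-Ay,x-y\rangle\le\omega(\|x-y\|)\,\|x-y\|,\quad\forall x,y\in H. \tag{3.1}$$

(3) $S\ne\emptyset$.

Every pseudo-monotone mapping that is uniformly continuous on $H$ satisfies (1) and (2). Inequality (1.5) is the case $\omega(t)=Lt^\nu$. Part (3) is not used before Theorem 3.7.

**Algorithm 1**

**Initialization:** Given $\bar w\in H$ and $\varepsilon\in(0,1]$, set $w=\bar w$ and $r=\varepsilon$.

**Step 0** (start of a phase). Set $k=0$, $w_0=y_0=P_Cw$ and $e_0=u(y_0)$.

**Step 1.** If $\|Ay_k\|\,\|e_k\|\le\varepsilon$, return $(z,y)=(w_k,y_k)$.

**Step 2.** Compute
$$s_k=\frac{r}{\|e_k\|},\qquad y_{k+1}=P_C\big(w_k-s_ku(y_k)\big).$$
If $Ay_{k+1}=0$, return $(z,y)=(w_k,y_{k+1})$. Otherwise put
$$v_k=s_k\big(u(y_k)-u(y_{k+1})\big).$$
If $\|v_k\|>r/8$, set $w\leftarrow w_k$ and $r\leftarrow r/2$, and go to **Step 0**.

**Step 3.** Put $d_k=w_k-y_{k+1}-v_k$, $e_{k+1}=d_k/s_k$ and $Q_k=\{x\in H:\langle d_k,x-y_{k+1}\rangle\le0\}$. Compute
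$$w_{k+1}=\begin{cases}w_k,&\text{if }\|d_k\|\le r/2\quad\text{(null step)},\\ P_{Q_k}(w_k),&\text{otherwise}\quad\text{(serious step)}.\end{cases}$$
Set $k\leftarrow k+1$ and go to **Step 1**.

**Remark 3.2.** Each execution of Step 0 or Step 2 costs one evaluation of $A$, at a point of $C$, and one projection onto $C$. The half-space $Q_k$ is modelled on (1.3), with $A$ replaced by its direction. The previous evaluation is reused as in Popov's method [9], and the distinction between null and serious steps comes from bundle methods. The idea of studying pseudo-monotone mappings up to positive multiples is also well established; see [5].

We first record Minty's lemma in our setting.

**Lemma 3.3.** *We have $S=\{p\in C:\langle Ax,x-p\rangle\ge0,\ \forall x\in C\}$. In particular, $S$ is closed and convex.*

*Proof.* Pseudo-monotonicity gives the inclusion "$\subset$". Let $p$ belong to the set on the right, let $x\in C$, and put $x_\sigma=p+\sigma(x-p)$ for $\sigma\in(0,1)$. By (3.1),
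$$0\le\langle Ax_\sigma,x-p\rangle\le\langle Ap,x-p\rangle+\omega(\sigma\|x-p\|)\|x-p\|.$$
Let $\sigma\downarrow0$. □

The next lemma is the key to the paper. Suppose that the hyperplanes through $x$ and $y$ orthogonal to $Ax$ and $Ay$ meet at a nearby point $p$, so that $A$ rotates about $p$. We show that a strong rotation would persist along an outward spiral and contradict the boundedness of $A$.

**Lemma 3.4.** *Let $t>0$, $x,y\in B(p,t)$ and $\langle Ax,x-p\rangle=\langle Ay,y-p\rangle=0$. Let $m\ge1$ be an integer, and suppose that $\|A\|\le M$ on $B(p,2^mt)$. Then*
$$\langle Ax,x-y\rangle\le t\left(\frac32\sum_{k=0}^{m-1}2^{-k}\omega(3\cdot2^kt)+2^{-m}M\right).$$

*Proof.* After a translation, $p=0$. Define
$$z_0=x,\qquad z_1=2y,\qquad z_{k+2}=-4z_k,$$
so that $\|z_k\|\le2^kt$. We claim that
$$\langle Az_k,z_k\rangle\ge0,\quad\forall k\ge0. \tag{3.2}$$
For $k=0$ this is assumed. For $k\ge1$ we have $z_k=\sigma a$ with $a\in\{x,y\}$ and $|\sigma|\ge2$. Since $\langle Aa,z_k-a\rangle=0$, pseudo-monotonicity gives
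$$0\le\langle Az_k,z_k-a\rangle=(1-1/\sigma)\langle Az_k,z_k\rangle,$$
which proves (3.2).

Put $c_k=-\langle Az_k,z_{k+1}\rangle$. Then $\langle Az_{k+1},z_k\rangle=c_{k+1}/4$. By (3.2) and (3.1),
$$c_k-\frac{c_{k+1}}4\le\langle Az_k-Az_{k+1},z_k-z_{k+1}\rangle\le3\cdot2^kt\,\omega(3\cdot2^kt).$$
Multiplying by $4^{-k}$ and summing, we get
$$c_0\le3t\sum_{k=0}^{m-1}2^{-k}\omega(3\cdot2^kt)+4^{-m}c_m.$$
Finally, $c_0=2\langle Ax,x-y\rangle$ and $c_m\le2^{m+1}Mt$. □

For $0<t\le1/8$, let $m(t)\ge1$ be the integer with $1/8<2^{m(t)}t\le1/4$, and define
$$\Omega_M(t)=9\sum_{k=0}^{m(t)-1}2^{-k}\omega(9\cdot2^kt)+48Mt.$$
The $k$-th summand is at most $2^{-k}\omega(9/8)$ and tends to $0$ as $t\downarrow0$. Hence $\Omega_M(t)\to0$ by dominated convergence. If $\omega(t)=Lt^\nu$, then

$$\Omega_M(t)\le48Mt+\begin{cases}\dfrac{81L}{1-2^{\nu-1}}\,t^\nu,&0<\nu<1,\\[2mm] 81L\,t\log_2(1/t),&\nu=1.\end{cases} \tag{3.3}$$

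**Theorem 3.5.** *Suppose that Condition 3.1(1)–(2) holds. Let $0<t\le1/8$, $\|x-y\|\le t$ and $\|A\|\le M$ on $B(x,1)$. Then, for every choice of $u$ at the zeros of $A$,*
$$\|Ax\|\,\|u(x)-u(y)\|\le\max\left\{\Omega_M(t),\ \frac{2|\langle Ax,x-y\rangle|}{t}\right\}. \tag{3.4}$$

*Proof.* Denote the left-hand side by $2\beta$, and put $g=\langle Ax,x-y\rangle$. Suppose that (3.4) fails. Then $\beta>0$ and
$$|g|<\beta t,\qquad \beta>\tfrac12\Omega_M(t)\ge3\omega(3t). \tag{3.5}$$
Let $f=(u(x)-u(y))/\|u(x)-u(y)\|$. Since $u(x)$ and $u(y)$ are unit vectors,
$$\langle u(x),f\rangle=-\langle u(y),f\rangle=\tfrac12\|u(x)-u(y)\|.$$
Thus $\langle Ax,f\rangle=\beta$ and $\langle Ay,f\rangle\le0$. Define
$$y'=y-2tf,\qquad b=y+\frac g\beta f.$$
Then $\|x-y'\|\le3t$, $\|b-y'\|\le3t$ and $\|x-b\|\le2t$. Moreover,
$$\langle Ax,x-b\rangle=0,\qquad \langle Ax,x-y'\rangle=g+2\beta t>\beta t. \tag{3.6}$$

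Since $\langle Ay,y'-y\rangle\ge0$, pseudo-monotonicity gives $\langle Ay',f\rangle\le0$. The vector $b-y'$ is a positive multiple of $f$, so
$$\langle Ay',b-y'\rangle\le0.$$
On the other hand, (3.1), (3.5) and (3.6) give
$$\langle Ay',x-y'\rangle\ge\langle Ax,x-y'\rangle-3t\,\omega(3t)>0.$$
Hence some point $p$ of the segment $[x,b]$ satisfies $\langle Ay',p-y'\rangle=0$. This point also satisfies
$$\langle Ax,x-p\rangle=0,\qquad\|x-p\|\le2t,\qquad\|y'-p\|\le3t.$$

Let $m=m(t)$. Then $2^{-m}<8t$ and $B(p,3\cdot2^mt)\subset B(x,1)$. Lemma 3.4, applied to $x$ and $y'$ with radius $3t$, yields
$$\beta t<\langle Ax,x-y'\rangle\le3t\left(\frac32\sum_{k=0}^{m-1}2^{-k}\omega(9\cdot2^kt)+8Mt\right)=\frac t2\,\Omega_M(t).$$
This contradicts (3.5). □

**Corollary 3.6.** *Under Condition 3.1(1)–(2), the set $\{x:Ax\ne0\}$ is open and $u$ is continuous on it. More precisely, let $Ax\ne0$, $\|A\|\le M$ on $B(x,1)$ and $0<h=\|x-y\|\le1/64$. Then*
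$$\|u(x)-u(y)\|\le\max\left\{\frac{\Omega_M(\sqrt h)}{\|Ax\|},\ 2\sqrt h\right\}. \tag{3.7}$$

*Proof.* Take $t=\sqrt h$ in (3.4). The right-hand side of (3.7) tends to $0$ with $h$. If $Ay=0$, we may choose $u(y)=-u(x)$, which violates (3.7) for small $h$. □

For $\nu=1$, estimate (3.7) gives only the Hölder exponent $1/2$, up to a logarithm, and Example 4.3 shows that this exponent is optimal. But (3.4) is nearly a Lipschitz estimate when $x-y$ is almost orthogonal to $Ax$. Algorithm 1 is designed so that $\langle u(y_k),y_k-y_{k+1}\rangle$ is always small enough to exploit this.

**Theorem 3.7.** *Suppose that Condition 3.1 holds. Let $R=\operatorname{dist}(\bar w,S)$, and let $M\ge1$ bound $\|A\|$ on $B(\bar w,2R+2)$. Choose $0<\rho\le\min\{\varepsilon,2^{-9}\}$ such that $\Omega_M(t)\le\varepsilon/8$ for all $0<t\le64\rho$. Then Algorithm 1 stops after at most*
$$\frac{24R^2}{\rho^2}+\log_2\frac{2\varepsilon}{\rho}\cdot\log_2\frac{4M}{\varepsilon} \tag{3.8}$$
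*evaluations of $A$ and as many projections onto $C$. Its output satisfies $y\in C$ and*
$$\operatorname{res}(y)\le\varepsilon,\qquad\|z-y\|\le3\varepsilon,\qquad\|z-p\|\le\|\bar w-p\|,\quad\forall p\in S. \tag{3.9}$$

*Proof.* Write $u_k=u(y_k)$. We divide the argument into four claims.

**Claim 1.** *Whenever Step 1 is reached,*
$$y_k\in C,\qquad e_k\in u_k+N_C(y_k),\qquad\|w_k-y_k\|\le r. \tag{3.10}$$
*Whenever Step 2 is executed,*
$$\|y_k-y_{k+1}\|\le2r,\qquad s_k|\langle u_k,y_k-y_{k+1}\rangle|\le2r^2. \tag{3.11}$$

Clearly (3.10) holds at the start of a phase. Assume that it holds for $k$ and that Step 2 is executed. Put $h=y_k-y_{k+1}$. Since $s_k(e_k-u_k)\in N_C(y_k)$, we have $y_k=P_C(y_k+s_ke_k-s_ku_k)$. Therefore
$$\|h\|\le\|y_k+s_ke_k-w_k\|\le2r,\qquad s_k\langle u_k,h\rangle\le s_k\langle e_k,h\rangle\le2r^2.$$
Since $w_k-s_ku_k-y_{k+1}\in N_C(y_{k+1})$, we also have
$$s_k\langle u_k,h\rangle\ge\langle w_k-y_{k+1},h\rangle=\langle w_k-y_k,h\rangle+\|h\|^2\ge-2r^2.$$
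This proves (3.11).

Suppose now that Step 3 is executed, so that $\|v_k\|\le r/8$. Then
$$d_k=s_ku_{k+1}+(w_k-s_ku_k-y_{k+1})\in s_ku_{k+1}+N_C(y_{k+1}), \tag{3.12}$$
and hence $e_{k+1}\in u_{k+1}+N_C(y_{k+1})$. In a null step, $\|w_{k+1}-y_{k+1}\|=\|d_k+v_k\|\le r$. In a serious step,
$$\frac{\langle d_k,w_k-y_{k+1}\rangle}{\|d_k\|}\ge\|d_k\|-\|v_k\|\ge\frac{3r}8. \tag{3.13}$$
Thus $w_k\notin Q_k$, and $w_{k+1}-y_{k+1}$ is the component of $d_k+v_k$ orthogonal to $d_k$. Its norm is at most $\|v_k\|\le r$. So (3.10) holds for $k+1$.

**Claim 2.** *For each $p\in S$, the distance $\|w_k-p\|$ never increases, and in a serious step*
$$\|w_{k+1}-p\|^2\le\|w_k-p\|^2-\frac{r^2}8. \tag{3.14}$$

In Step 3 we have $Ay_{k+1}\ne0$, so $\langle u_{k+1},p-y_{k+1}\rangle\le0$ by Lemma 3.3. Together with (3.12), this gives $p\in Q_k$. Now (3.14) follows from (3.13) and from (2.1) applied to $Q_k$. Null steps leave $w_k$ unchanged, and the projection in Step 0 does not increase the distance to $p$.

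Taking $p=P_S\bar w$ and using (3.10) and $r\le1$, we also see that $B(y_k,1)\subset B(\bar w,2R+2)$ whenever Step 1 is reached.

**Claim 3.** *We always have $r\ge\rho$.*

Suppose that $v_k$ is computed with $r\le2\rho$. The test in Step 1 has failed, so
$$\frac{s_k}{\|Ay_k\|}=\frac r{\|Ay_k\|\,\|e_k\|}<\frac r\varepsilon.$$
Apply Theorem 3.5 to $y_k$ and $y_{k+1}$ with $t=32r\le64\rho\le1/8$, and multiply by $s_k/\|Ay_k\|$. By (3.11),
$$\|v_k\|\le\max\left\{\frac r\varepsilon\,\Omega_M(32r),\ \frac{4r^2}{32r}\right\}\le\frac r8.$$
Hence $r$ is halved only when $r>2\rho$, which proves the claim. In particular, there are at most $\log_2(2\varepsilon/\rho)$ phases.

**Claim 4.** *The bound (3.8) holds.*

By Claims 2 and 3, all phases together contain at most $8R^2/\rho^2$ serious steps. To count the null steps, note that
$$\frac{\|e_{k+1}\|}{\|e_k\|}=\frac{\|d_k\|}r.$$
This ratio is at most $1/2$ in a null step. By (3.10) and (3.11), it is at most $4$ in a serious step.

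Suppose that Step 2 is executed after $a$ serious and $b$ null steps of the current phase. Since $\|e_0\|=1$,
$$\frac\varepsilon M<\|e_k\|\le4^a2^{-b}.$$
Therefore $k=a+b\le3a+\log_2(M/\varepsilon)$. It follows that each phase ends, and that a phase with $a$ serious steps uses at most $3a+\log_2(M/\varepsilon)+2$ evaluations. Summing over the phases gives (3.8).

It remains to check (3.9). If the algorithm stops in Step 1, then $\|Ay_k\|e_k\in Ay_k+N_C(y_k)$, so $\operatorname{res}(y)\le\varepsilon$. If it stops in Step 2, then $\operatorname{res}(y)=0$. In both cases Claim 1 gives $\|z-y\|\le3r\le3\varepsilon$, and Claim 2 gives the last inequality. □

**Corollary 3.8.** *Suppose that Condition 3.1 holds with $\omega(t)=Lt^\nu$, where $0<\nu\le1$. Let $R$ and $M$ be as in Theorem 3.7, and put*
$$\Lambda_\nu(\varepsilon)=\varepsilon^{-2/\nu}\quad(\nu<1),\qquad\Lambda_1(\varepsilon)=\varepsilon^{-2}\log_2^2(2/\varepsilon).$$

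(1) *Algorithm 1 uses at most $c\big(R^2\Lambda_\nu(\varepsilon)+\log_2^2(2/\varepsilon)\big)$ evaluations, where $c$ depends only on $L$, $\nu$ and $M$.*

(2) *If $\nu=1$ and the (VIP) has an error bound of order $1$, then restarting Algorithm 1 with halved tolerances gives $y\in C$ with $\operatorname{res}(y)\le\varepsilon$ after $O(\log^3(2/\varepsilon))$ evaluations.*

*Proof.* (1) By (3.3), we may take $\rho=c_0\varepsilon^{1/\nu}$ if $\nu<1$, and $\rho=c_0\varepsilon/\log_2(2/\varepsilon)$ if $\nu=1$, for a sufficiently small $c_0=c_0(L,\nu,M)>0$.

(2) Run Algorithm 1 with tolerances $2^{-i}$, $i=0,1,\dots,\lceil\log_2(1/\varepsilon)\rceil$, and use each output $z$ as the next input. By (3.9), all inputs and outputs lie in one bounded set, so one value of $M$ and one error bound constant serve for all runs. By (3.9) and the error bound, the input of run $i$ is at distance $O(2^{-i})$ from $S$. By part (1), this run costs $O((i+1)^2)$ evaluations. Sum over $i$. □

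We now turn to the (BVIP).

**Condition 3.9.**

(1) $F$, $\tau$ and $\kappa$ are as in Lemma 2.2.

(2) $\alpha_n\in(0,1)$, $\theta_n\ge0$ and $\varepsilon_n\in(0,1]$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\theta_n/\alpha_n\to0$ and $\varepsilon_n\to0$.

Since $S$ is nonempty, closed and convex, the (BVIP) then has a unique solution $x^*$. The next scheme keeps the inertial and upper-level steps of [8].

**Algorithm 2**

**Initialization:** Choose $x_0,x_1\in H$ and set $n=1$.

**Step 1.** Choose $\delta_n\ge0$ with $\delta_n\|x_n-x_{n-1}\|\le\theta_n$, and put $\bar w_n=x_n+\delta_n(x_n-x_{n-1})$.

**Step 2.** Let $(z_n,y_n)$ be the output of Algorithm 1 with input $\bar w_n$ and tolerance $\varepsilon_n$.

**Step 3.** Put $x_{n+1}=z_n-\alpha_n\tau Fz_n$. Set $n\leftarrow n+1$ and go to **Step 1**.

To identify weak limits we use the following closedness condition:
$$y_n\in C,\quad y_n\rightharpoonup p,\quad\|Ay_n\|\to0\quad\Longrightarrow\quad p\in S. \tag{W}$$
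It holds if $A$ is sequentially weakly continuous on $C$, as assumed in [8], and also if $\inf_C\|A\|>0$.

**Lemma 3.10.** *Suppose that Condition 3.1 and* (W) *hold. If $y_n\in C$, $y_n\rightharpoonup p$ and $\operatorname{res}(y_n)\to0$, then $p\in S$.*

*Proof.* Clearly $p\in C$. If $\liminf\|Ay_n\|=0$, apply (W) to a subsequence. Otherwise, fix $x\in C$ with $Ax\ne0$, and for large $n$ put
$$\xi_n=x+\frac{\operatorname{res}(y_n)\|x-y_n\|}{\|Ay_n\|}\,u(y_n).$$
Then $\xi_n\to x$, and $\langle Ay_n,\xi_n-y_n\rangle\ge0$ by (2.2). Hence $\langle A\xi_n,\xi_n-y_n\rangle\ge0$. By Corollary 3.6, $A\xi_n\ne0$ for large $n$ and $u(\xi_n)\to u(x)$. Dividing by $\|A\xi_n\|$ and passing to the limit, we get $\langle Ax,x-p\rangle\ge0$. This inequality is trivial when $Ax=0$, so $p\in S$ by Lemma 3.3. □

**Theorem 3.11.** *Suppose that Conditions 3.1 and 3.9 hold, and let $\{x_n\}$ be generated by Algorithm 2.*

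(1) *If* (W) *holds, then $\{x_n\}$ converges strongly to $x^*$.*

(2) *Suppose that $\omega(t)=Lt^\nu$ with $0<\nu\le1$, and that the (VIP) has an error bound of order $q$. For large $n$, take $\alpha_n=2/(\kappa n)$, $\theta_n\le\alpha_n^2$ and $\varepsilon_n=n^{-1/q}$. Then $\|x_n-x^*\|=O(n^{-1/2})$. The accuracy $\|x_n-x^*\|\le\varepsilon$ is reached after $O(\varepsilon^{2-4/(q\nu)})$ evaluations of $A$ if $\nu<1$, and after $O(\varepsilon^{2-4/q}\log^2(2/\varepsilon))$ evaluations if $\nu=1$.*

*Proof.* Write
$$x_{n+1}-x^*=\big[(I-\alpha_n\tau F)z_n-(I-\alpha_n\tau F)x^*\big]-\alpha_n\tau Fx^*.$$
By (3.9), $\|z_n-x^*\|\le\|x_n-x^*\|+\theta_n$. Lemma 2.2 therefore gives
$$\|x_{n+1}-x^*\|\le(1-\kappa\alpha_n)\|x_n-x^*\|+\alpha_n\left(\frac{\theta_n}{\alpha_n}+\tau\|Fx^*\|\right).$$
By induction $\{x_n\}$ is bounded, and so are $\{\bar w_n\}$, $\{z_n\}$, $\{y_n\}$ and $\{Fz_n\}$. Below, $c$ denotes constants independent of $n$.

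Put $a_n=\|x_n-x^*\|^2$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ yields
$$a_{n+1}\le(1-\kappa\alpha_n)a_n+c\theta_n+2\tau\alpha_n\langle Fx^*,x^*-x_{n+1}\rangle. \tag{3.15}$$
Also, by (3.9),
$$\|x_{n+1}-y_n\|\le3\varepsilon_n+c\alpha_n,\qquad\operatorname{res}(y_n)\le\varepsilon_n. \tag{3.16}$$

(1) By (3.16) and Lemma 3.10, every weak cluster point of $\{x_n\}$ lies in $S$. Hence $\limsup\langle Fx^*,x^*-x_{n+1}\rangle\le0$, and Lemma 2.3 applied to (3.15) gives $a_n\to0$.

(2) By (3.16) and the error bound, $\operatorname{dist}(x_{n+1},S)\le c/n$. Since $\langle Fx^*,x^*-P_Sx_{n+1}\rangle\le0$,
$$\langle Fx^*,x^*-x_{n+1}\rangle\le\|Fx^*\|\operatorname{dist}(x_{n+1},S)\le\frac cn.$$
For large $n$, (3.15) thus gives $a_{n+1}\le(1-2/n)a_n+c/n^2$, and so
$$n(n-1)a_{n+1}\le(n-1)(n-2)a_n+c.$$
Summation gives $a_n=O(1/n)$.

We also have $\operatorname{dist}(\bar w_n,S)=O(1/n)$, and one value of $M$ serves for all $n$. By Corollary 3.8(1), iteration $n$ costs $O(n^{2/(q\nu)-2})$ evaluations if $\nu<1$, and $O(n^{2/q-2}\log^2(2n))$ if $\nu=1$. Summing over the first $O(\varepsilon^{-2})$ iterations completes the proof. □

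## 4. Examples

The examples in this section are analytic. The first shows that the class contains discontinuous mappings, and the others show the limits of Theorem 3.5.

**Example 4.1.** Let $f:H\to\mathbb R$ be convex with $L_0$-Lipschitz gradient, let $g:\mathbb R\to(0,2]$ be nonincreasing, and put
$$Ax=g(f(x))\nabla f(x).$$
As a positive multiple of a monotone mapping, $A$ is pseudo-monotone. A primitive $\varphi$ of $g$ is concave, so
$$\varphi(f(y))\le\varphi(f(x))+\langle Ax,y-x\rangle+L_0\|y-x\|^2.$$
Exchanging $x$ and $y$ and adding gives (1.5) with $\nu=1$ and $L=2L_0$. The function $g$ may have a dense set of jumps.

In this class the step (1.3) can be as short as (1.4) suggests. In $\mathbb R^2$, take $Ax=(0,1)$ for $x_2\ge0$ and $Ax=(0,2)$ for $x_2<0$. Let $C=\{x:x_2\ge\theta x_1,\ x_1\ge-1\}$ with $0<\theta<1$, and let $w=0$. Rule (1.2) accepts $\lambda=1$, and $y=-\theta(1,\theta)/(1+\theta^2)$. The normal $d=(0,1)-y$ of $Q$ satisfies $\|d\|\ge1$ and $\langle d,w-y\rangle=2\|y\|^2$. Hence $\|w-z\|\le2\|w-y\|^2$, while $\|w-y\|\to0$ as $\theta\to0$.

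**Example 4.2.** The logarithm in (3.3) is necessary for (3.4). On $\mathbb C=\mathbb R^2$, consider the classical logarithmic vortex
$$Az=z+iz\ln(1/|z|),\qquad A0=0.$$
For $z\ne0$,
$$\langle A'(z)h,h\rangle=|h|^2-\frac{\langle iz,h\rangle\langle z,h\rangle}{|z|^2}\in\left[\tfrac12|h|^2,\tfrac32|h|^2\right].$$
Thus $A$ is monotone and satisfies (1.5) with $\nu=1$ and $L=3/2$. For $|x|=t/2$ and $y=-x$, the left-hand side of (3.4) is at least $t\ln(2/t)$, whereas the second term on the right equals $t$.

**Example 4.3.** The second term in (3.4) is also necessary. For $0<\delta\le1$, put $a=\sqrt\delta/2$ and $\psi(\zeta)=\sqrt{\delta^2+\zeta^2}$. On $\mathbb R^2$ define
$$G(v,s)=2v-\psi(v+as),\qquad f(x)=G(x_2+x_1^2,x_1),\qquad A=\nabla f.$$
The function $G$ is concave and $1<\partial_vG<3$, so $\nabla^2f\le6I$. Hence (1.5) holds with $\nu=1$ and $L=6$. Also, $A$ is bounded on bounded sets, uniformly in $\delta$.

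Each level set of $G$ is a graph $v=k(s)$. Since $|\psi'|<1$ and $0<\psi''\le1/\delta$, implicit differentiation gives
$$|k'|=\frac{a|\psi'|}{2-\psi'}\le a,\qquad k''=\frac{(k'+a)^2\,\psi''}{2-\psi'}\le\frac{4a^2}\delta=1.$$
So the sublevel sets $\{x:x_2\le k(x_1)-x_1^2\}$ of $f$ are convex. A smooth quasiconvex function without critical points is pseudo-convex, and therefore $A$ is pseudo-monotone; see [6].

Now $A(0,0)=(0,2)$ and $A(0,\delta)=(-a/\sqrt2,\ 2-1/\sqrt2)$, so
$$\|u(0,0)-u(0,\delta)\|\ge\frac{\sqrt\delta}4.$$
For small $\delta$ this exceeds $\Omega_M(\delta)$. It also shows that no Hölder estimate for $u$ with exponent above $1/2$ holds uniformly in this class, even where $\|A\|\ge1$.

**Example 4.4.** Pseudo-monotonicity cannot be replaced by (1.1) in Theorem 3.5. On $C=\mathbb R^2$, let
$$Ax=\begin{cases}(x_1,4x_2),&|x_1|\ge|x_2|,\\(4x_1,x_2),&|x_1|<|x_2|.\end{cases}$$
Then $4x-Ax$ is a subgradient of the convex function $\frac32\max\{x_1^2,x_2^2\}$, so (1.5) holds with $\nu=1$ and $L=4$. Since $\langle Ax,x\rangle\ge\|x\|^2$, condition (1.1) holds with $S=\{0\}$. However, $u$ is discontinuous at $(1,1)$.

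## 5. Conclusions

For a mapping that is pseudo-monotone on $H$ and bounded on bounded sets, an upper bound on $\langle Ax-Ay,x-y\rangle$ controls the direction of $A$, even though its length may jump. For solvable problems, an algorithm that moves along directions therefore recovers the evaluation bounds known under two-sided Hölder or Lipschitz continuity, with a squared logarithm in the Lipschitz case.

We have proved no lower bounds on the number of evaluations. In particular, Example 4.2 shows that the logarithm is needed in Theorem 3.5, but not that every algorithm must pay it. The spiral in Lemma 3.4 may leave $C$, so our results do not cover mappings that are pseudo-monotone only on the feasible set.
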